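# ON THE UNDECIDABILITY OF OPTIMALITY FOR BOUNDARY SEGMENTS WITH SEVERAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Necessary conditions serve to discard trajectories that are not optimal. One might hope that enough such conditions would make an exact test, at least for short arcs. This paper gives examples showing that no such test exists when many state constraints are active at once.

## SUMMARY

Along a boundary segment, the multiplier ν of Gamkrelidze and Berkovitz satisfies dν/dt ≥ 0. We determine what the best possible form of this inequality can be for a trajectory resting at the vertex of an orthant. The dynamics are linear with rational coefficients. The cost is either bilinear, with bounded controls, or an associated polynomial, with free controls.

Let d components of dν/dt range over (0,1] and let the others equal 1. The exact condition for optimality can then be any recursively enumerable system of linear lower bounds, and nothing else. The number of constraints needed depends only on d. In particular, the best constant can be a noncomputable number. Optimality is already undecidable with 66 constraints.

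The undecidability necessarily involves borderline data. Every semialgebraic or o-minimal test, however, fails on an open set of data.

## CONTENTS

1. Introduction
2. Formulation of Problem
3. Equivalent Lagrange Problem
4. A System That Multiplies Matrices
5. A Segment at a Vertex
6. Two Decidable Cases
7. Conclusion

References

## 1. INTRODUCTION

Berkovitz [1] used the calculus of variations to derive Gamkrelidze's necessary conditions [2] for a trajectory lying on the boundary of a region θ ≥ 0. These are a multiplier rule, a Weierstrass condition and a Clebsch condition. He noted Gamkrelidze's further inequality dν/dt ≥ 0, and indicated that the method extends to piecewise smooth boundaries. The conditions were later strengthened by Dubovitskii and Milyutin [3], and the two approaches are compared in [4]. Second-order conditions are given in [5] under the strengthened Clebsch condition, and in [6] for a scalar control entering linearly. Strong local optimality in control-affine problems is studied in [7].

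We ask how far such improvement can go when the boundary is piecewise smooth. Our examples have linear dynamics, a polynomial cost, free controls and the constraints x ≥ 0. The trajectory x = 0 is normal and satisfies the rank condition of [1], the strengthened Clebsch condition, and dν/dt > 0. It is a strict weak local minimum. The Weierstrass condition holds for all controls, with equality at finitely many of them.

We show that the exact condition for this trajectory, or any short piece of it, to be a strong local minimum can be an arbitrary recursively enumerable system of lower bounds on dν/dt. The precise statement is Theorem 3. In one example the condition is dν₁/dt ≥ ω, where ω is not computable. By contrast, local minimality of a polynomial at a point of a polyhedron is decidable for rational data, by Tarski's theorem [8].

The closest earlier results known to us concern other questions. Arnold [9] showed that Lyapunov stability has no algebraic criterion. Reachability is undecidable for piecewise constant vector fields [10], and for constant velocities in a nonconvex region [11]. In those systems the cells or the obstacles carry out the computation. Here the region is convex and the system can move in every direction, so the computation must be enforced by the cost.

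Several of our ideas are borrowed. Inequalities over closed curves occur in Dmitruk's conditions for singular extremals without state constraints [12]. Blondel and Tsitsiklis [13] used probabilistic automata to prove a stability question undecidable. Penalties that outweigh any gain from a faulty simulation are used for timed games in [14], and Diophantine equations are encoded by matrix products in [15]. We know of no earlier undecidability theorem for the optimality of arbitrarily short arcs of a given extremal.

## 2. FORMULATION OF PROBLEM

Inequalities between vectors are componentwise, and **1** is a vector of ones. We write |x| = Σ|xᵢ|. For variables restricted to be nonnegative, |x| is regarded as the linear function Σxᵢ. Controls are bounded and measurable.

Let P and B be rational q × q matrices, with P invertible. Let c ≥ 0 be a real row vector, and let T > 0.

**Problem I.** Minimize

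$$J=\int_0^T (cx+x^{\mathsf T}Bu)\,dt$$

subject to

$$x'=Pu,\qquad x\ge 0,\qquad x(0)=x(T)=0, \tag{2.1}$$

and u ∈ U = [−1,1]^q.

We denote the curve x = 0, u = 0 by K*. It is a boundary segment for all q constraints.

An admissible curve of any duration will be called a *loop*. If x(t) is a loop, so is εx(t/ε), and its cost is ε² times that of x. A loop can also be prolonged by resting at the origin. Hence K* is optimal, for one T or for all T, exactly when c belongs to

$$\mathcal C=\mathcal C(P,B)=\{c\ge0:\ J\ge0\ \text{for every loop}\}.$$

This set is closed and convex. It contains every c whose components are all sufficiently large, and so it is the closure of its interior.

We shall study its sections

$$\{\eta\in[0,1]^d:\ (\eta,1,\dots,1)\in\mathcal C\}. \tag{2.2}$$

Let ℕ = {0,1,2,…}. We say that D ⊂ [0,1]^d is given by an *enumerable system of lower bounds* if there is a recursively enumerable set S ⊂ ℕ^{d+1} such that D consists of the η ∈ [0,1]^d satisfying

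$$n_1\eta_1+\dots+n_d\eta_d\ \ge\ n_{d+1}\qquad\text{for all }(n_1,\dots,n_{d+1})\in S. \tag{2.3}$$

Every section (2.2) is of this kind. To see this, take a loop on [0,1] and interpolate it linearly at equally spaced times. Multiply the result by a number slightly less than 1, and move its inner vertices to nearby nonnegative rational points. This gives rational polygonal loops converging uniformly to the given one. Their derivatives are bounded and therefore converge weakly, so their costs converge.

It is thus enough to test rational polygonal loops, and these can be listed by an algorithm. Each gives a rational linear inequality in which the coefficients ∫xᵢ dt of the ηᵢ are nonnegative. Discarding the inequalities with negative right side and clearing denominators, we obtain (2.3).

## 3. EQUIVALENT LAGRANGE PROBLEM

In Problem I the control enters linearly, and the Clebsch form vanishes. We now pass to a problem in which the control is free and the Clebsch form is positive definite. Put

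$$\Theta(u)=\sum_{j=1}^q u_j^2(u_j^2-1)^2 .$$

**Problem II.** Minimize

$$\tilde J=\int_0^T f\,dt,\qquad f=\Theta(u)+cx+x^{\mathsf T}Bu+(cx)^2,$$

subject to (2.1), with u ∈ ℝ^q.

Suppose that c > 0. In the notation of [1] we have θ = x, G = φ = Pu, and H = λ₀f + λG. There are no constraints R, and θₓG_u = P is invertible. Thus the rank condition (2.2) of [1], read for a vector θ, holds everywhere. The multiplier rule is

$$\lambda'=-(H+\nu\phi)_x,\qquad (H+\nu\phi)_u=0.$$

Along K* it reduces to λ′ = −λ₀c and λ + ν = 0. For λ₀ = 0 it gives only the trivial multipliers (5.14) of [1]. For λ₀ = 1 it gives

$$\frac{d\nu}{dt}=c,\qquad (H+\nu\phi)\big|_{x=0}=\Theta(u). \tag{3.1}$$

Hence the Weierstrass condition holds for every u, and the matrix of the Clebsch form is 2I. If u is uniformly small, then cx + xᵀBu ≥ cx/2. So K* is a strict weak local minimum.

We next show that strong optimality is governed by 𝒞. Let c ∈ 𝒞, and let x be admissible for Problem II. Put σ = max(1, maxⱼ|uⱼ|), and introduce a new time by dτ = σ dt. In the new time x is a loop with control u/σ. Therefore

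$$\int_0^T(\sigma\,cx+x^{\mathsf T}Bu)\,dt\ge0 .$$

Since Θ(u) ≥ 4(σ−1)², it follows that

$$\tilde J\ \ge\int_0^T\big[4(\sigma-1)^2-(\sigma-1)cx+(cx)^2\big]dt\ \ge\ \frac{15}{16}\int_0^T(cx)^2dt .$$

Now let c ∉ 𝒞. Choose a loop x on [0,1] with J = −Δ < 0. Let x_ε(t) = εx(t/ε), with control u_ε. Divide [0,ε] into finitely many intervals of length at most ε³. On each of them, replace each component of u_ε by a function with the same integral, with values ±1, and with at most one switch. The new control ũ produces a closed curve x̃ with x̃ − x_ε = O(ε³). Hence X = x̃ + ε²**1** is nonnegative for small ε.

We reach the initial point of X from the origin by using the control εP⁻¹**1** for a time ε. We return at the end with the opposite control. On these two pieces f = O(ε²). Along X we have Θ = 0, (cX)² = O(ε²), and X − x_ε = O(ε²). Moreover, integration by parts gives

$$\int_0^\varepsilon x_\varepsilon^{\mathsf T}B(\tilde u-u_\varepsilon)\,dt=-\int_0^\varepsilon (x_\varepsilon')^{\mathsf T}BP^{-1}(\tilde x-x_\varepsilon)\,dt=O(\varepsilon^4).$$

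The whole curve has duration 3ε and amplitude O(ε), and along it

$$J\le\tilde J=-\Delta\varepsilon^2+O(\varepsilon^3).$$

We have proved the following alternative.

**Theorem 1.** *Let c > 0. If c ∈ 𝒞, then K\* is a global minimizer for Problem I and the unique global minimizer for Problem II.*

*If c ∉ 𝒞, then no subarc of K\* is a strong local minimum for either problem. The cost can be lowered on any time interval, by a curve arbitrarily close to K\* whose control is piecewise constant with values in U.*

**Remark 1.** The Weierstrass condition in (3.1) is an equality at the points of {−1,0,1}^q, and such ties are needed. If δΣuⱼ² with δ > 0 is added to f, then K* is optimal for every c ≥ 0 once T is small, because |∫xᵀBu dt| ≤ CT∫Σuⱼ² dt.

## 4. A SYSTEM THAT MULTIPLIES MATRICES

Let the following rational data be given:

- nonnegative m × m matrices A₁,…,A_k;
- a nonnegative column π of length m;
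- a row g of length m;
- a nonnegative d × m matrix L.

Let ℳ be the set of all finite products of the Aᵢ, including the identity. For a row η ∈ [0,1]^d, put γ = g + ηL. We shall construct a cost that is nonnegative on closed curves exactly when

$$\gamma A\pi\ge0\qquad\text{for all }A\in\mathcal M. \tag{4.1}$$

This condition is unchanged if an Aᵢ, or π, or the pair (g,L) is multiplied by a positive number. We may therefore suppose that the column sums of the Aᵢ are at most 1, that |π| ≤ 1, and that |g_r| + ΣᵢL_{ir} ≤ 1 for each r. Then |γAa| ≤ |a| for all A ∈ ℳ and a ∈ ℝ^m.

The state is y = (s,a,b,p) ≥ 0. Here a, b ∈ ℝ^m are two registers, p ∈ ℝ^d is an output, and s = (s₀,…,s_{k+1}) selects the operation to be performed. Put

$$\sigma_i=2\sum_{l\ne i}s_l .$$

A *move* consists of a constant velocity and a price, which is a linear function of y. The moves are listed below, one for each value of the indices. The e_r are unit vectors, and components of the velocity that are not shown are zero.

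| Move | Velocity | Price |
|---|---|---|
| load | $a'=\pi$ | $\sigma_0$ |
| return, $r\le m$ | $a'=e_r,\ b'=-e_r$ | $\sigma_0$ |
| erase, $r\le d$ | $p'=-e_r$ | $\sigma_0$ |
| multiply, $1\le i\le k,\ r\le m$ | $a'=-e_r,\ b'=A_ie_r$ | $\sigma_i$ |
| read, $r\le m$ | $a'=-e_r,\ p'=Le_r$ | $\sigma_{k+1}+g_rs_{k+1}$ |
| open $i$, $1\le i\le k+1$ | $s_0'=-1,\ s_i'=1$ | $2\lvert b\rvert$ |
| close $i$, $1\le i\le k$ | $s_0'=1,\ s_i'=-1$ | $2\lvert a\rvert$ |
| close $k+1$ | $s_0'=1,\ s_{k+1}'=-1$ | $2\lvert a\rvert+\lvert b\rvert$ |
| start | $s_0'=1$ | $\lvert a\rvert+\lvert b\rvert$ |
| stop | $s_0'=-1$ | $\lvert a\rvert+\lvert b\rvert$ |

The first five rows contain M = (k+2)m + d + 1 moves, each with velocity of norm at most 2. We add one *balancing* move. Its velocity is minus the sum of these M velocities, and its price is 2M(|s|+|a|+|b|).

There are N = M + 2k + 5 moves in all. Denote their velocities by vⱼ and their prices by ℓⱼ. Then Σvⱼ = 0. The vⱼ span the state space, since erase, read, return, start and open give in turn the directions of p, a, b, s₀ and the remaining sᵢ.

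For u ∈ [−1,1]^N, put αⱼ = (1+uⱼ)/2 ∈ [0,1], and define

$$y'=\sum_j\alpha_jv_j=\tfrac12\sum_ju_jv_j=:Qu,\qquad f_1=\eta p+\sum_j\alpha_j\ell_j(y). \tag{4.2}$$

No price involves p or η. Because of the balancing move, every component of s, a and b has a positive coefficient in Σℓⱼ.

**Suppose first that (4.1) holds.** For a ∈ ℝ^m, let

$$\Gamma(a)=\inf_{A\in\mathcal M}\gamma Aa .$$

This function is concave, positively homogeneous, and Lipschitz with constant 1. It satisfies

$$\Gamma(a)\le\gamma a,\qquad \Gamma(a)\le\Gamma(A_ia),\qquad \Gamma(a+t\pi)\ge\Gamma(a)\quad(t\ge0). \tag{4.3}$$

Only the last of these inequalities uses (4.1). Define

$$V_0=\Gamma(a+b),\qquad V_i=\Gamma(A_ia+b)\quad(1\le i\le k),\qquad V_{k+1}=\gamma a+\eta p,$$

and let V = ΣsᵢVᵢ. Each Vᵢ is concave in (a,b,p) and Lipschitz with constant 1. Hence V is locally Lipschitz and has one-sided directional derivatives DV(y;v). For y ≥ 0 these are concave and positively homogeneous in v, and therefore superadditive.

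We claim that for y ≥ 0,

$$\ell_j(y)+DV(y;v_j)\ \ge\ \begin{cases}-\eta p&\text{for the move “close }k+1\text{”},\\ 0&\text{for every other move.}\end{cases} \tag{4.4}$$

Consider a move in the first five rows, and let σᵢ be the term occurring in its price. Each V_l changes at a rate of at most 2, so σᵢ compensates for all the terms s_lV_l with l ≠ i. It remains to examine Vᵢ.

- Loading does not decrease V₀, by (4.3).
- Returning and erasing leave V₀ unchanged.
- Multiplying by Aᵢ leaves Vᵢ unchanged.
- Reading changes V_{k+1} at the rate −γ_r + ηLe_r = −g_r. The resulting change in V is cancelled by the term g_r s_{k+1} in the price.

For opening and closing, the derivative of V is Vᵢ − V₀ and V₀ − Vᵢ respectively. For 1 ≤ i ≤ k, (4.3) and the Lipschitz bound give

$$V_i-V_0\ge\Gamma(A_ia)-\Gamma(a)-2|b|\ge-2|b|,\qquad V_0-V_i\ge-2|a|.$$

Similarly,

$$V_{k+1}-V_0\ge\gamma a-\Gamma(a)-|b|\ge-|b|,\qquad V_0-V_{k+1}\ge-2|a|-|b|-\eta p .$$

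For starting and stopping, the derivative is ±V₀ ≥ −|a|−|b|. For the balancing move it is at least −2M|s|. This proves (4.4).

Along any solution y ≥ 0 of (4.2) we now have, almost everywhere,

$$f_1+\frac{dV}{dt}\ \ge\ \eta p+\sum_j\alpha_j\big[\ell_j+DV(y;v_j)\big]\ \ge\ 0,$$

because ηp ≥ 0 and the exceptional move has weight at most 1. Hence ∫f₁ dt ≥ 0 whenever y begins and ends at the origin.

**Suppose next that (4.1) fails.** Then γā < 0 for some ā = Aπ with A ∈ ℳ. We use one move at a time, giving it weight 1 and the others weight 0.

Start from y = 0 and raise s₀ to 1. Load until a = επ. For each factor Aᵢ of A, from right to left, perform these steps:

1. Open i, for one unit of time.
2. Multiply by Aᵢ, one component at a time, until a = 0.
3. Close i, for one unit of time.
4. Return each component of b, until b = 0.

Then open k+1. Up to this point p = 0, and each move has been used only where its price vanishes. So no cost has been incurred, and a = εā.

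Now read all of a. The prices paid total εgā, and p becomes εLā. Close k+1, which takes one unit of time at zero price and costs εηLā through the term ηp. Finally erase p and lower s₀ to zero, both at zero price.

Reading and erasing each take a time of at most ε, during which ηp ≤ ε. The curve stays in y ≥ 0, returns to the origin, and satisfies

$$\int f_1\,dt\le\varepsilon\gamma\bar a+2\varepsilon^2<0 \tag{4.5}$$

for small ε.

## 5. A SEGMENT AT A VERTEX

The system (4.2) has more controls than state variables. To obtain Problem I we must complete the state, and give every new coordinate a positive coefficient in c, without losing (4.5). We use an auxiliary problem in the plane.

Let ρ′ = w, with ρ ≥ 0 and w ∈ [−1,1]², and put

$$f_2=\rho_1+\rho_2-3\rho_1w_2 .$$

Writing t₊ = max(t,0), consider the C¹ function

$$W=\tfrac14\big[\rho_1^2-6\rho_1\rho_2-\rho_2^2+(\rho_1-3\rho_2)_+^2-(\rho_2-3\rho_1)_+^2\big].$$

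In the sector ρ₁ ≥ 3ρ₂, the middle sector, and the sector ρ₂ ≥ 3ρ₁ respectively, the pair $(W_{\rho_1},\,W_{\rho_2}+3\rho_1)$ equals

$$(\rho_1-3\rho_2,\ 4\rho_2),\qquad \tfrac12(\rho_1-3\rho_2,\ 3\rho_1-\rho_2),\qquad(-4\rho_1,\ 3\rho_1-\rho_2).$$

In each case the absolute values of the two entries add up to ρ₁ + ρ₂. Hence f₂ ≥ dW/dt, and ∫f₂ dt ≥ 0 on closed curves.

Equality holds for the pentagon

$$(0,0)\to(2,0)\to(3,1)\to(1,3)\to(0,2)\to(0,0),$$

with sides traversed in times 2, 1, 2, 1, 2. Indeed, ∫(ρ₁+ρ₂) dt = 18, while ∫ρ₁w₂ dt is the enclosed area, which is 6. Equality holds for every dilate as well. On the first side w₁ = 1.

Since Q has full row rank, we may adjoin rational rows Z to it to form an invertible N × N matrix. Take x = (y,z,ρ) ≥ 0, with

$$y'=Qu,\qquad z'=Zu,\qquad \rho'=w,$$

and take the integrand

$$f_1(y,u)+(1-w_1)|z|+f_2(\rho,w). \tag{5.1}$$

This is an instance of Problem I with control (u,w) and q = N + 2. The vector c is found by setting the controls equal to zero. Its components for p are η, and its other components are positive rational numbers independent of η. We list p first and rescale the other coordinates, so that c = (η,1,…,1). The resulting matrices P and B are rational and independent of η.

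If (4.1) holds, each of the three terms in (5.1) has a nonnegative integral over every loop.

If (4.1) fails, take the curve y of (4.5). While y = 0 we have f₁ = 0, and small controls in the kernel of Q move z along any prescribed line segment. We may therefore first raise z so far that it stays nonnegative while that curve is traversed, and afterward bring z back to zero. This gives a closed curve in (y,z) ≥ 0 with ∫f₁ dt < 0.

Perform this whole curve while ρ traverses the first side of a sufficiently large pentagon. Keep y and z at zero for the rest of the time. The second term of (5.1) then vanishes identically, and the third has integral zero. Hence J < 0.

We have thus obtained the following result.

**Theorem 2.** *Given rational data A₁,…,A_k, π, g, L as in Sec. 4, one can construct rational matrices P and B of order*

$$q=(k+2)m+d+2k+8,$$

*with P invertible, such that for every η ∈ [0,1]^d,*

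$$(\eta,1,\dots,1)\in\mathcal C(P,B)\iff (g+\eta L)A\pi\ge0\ \text{ for all }A\in\mathcal M .$$

Rote [16, Theorem 2(b)] has shown that there are five rational stochastic 6 × 6 matrices Mᵢ and a rational probability vector π with the following property. No algorithm decides, given a rational h ∈ [0,1]⁶, whether

$$\pi^{\mathsf T}M_{i_1}\cdots M_{i_l}h>\tfrac12$$

for some finite sequence of indices.

Take Aᵢ = Mᵢᵀ, L = I, g_r = −3/4, and η_r = 1 − h_r/2. Each Aπ is a probability vector, so

$$(g+\eta L)A\pi=\tfrac12\left(\tfrac12-h^{\mathsf T}A\pi\right).$$

Theorems 1 and 2, with k = 5 and m = d = 6, now give an explicit bound on the size of an undecidable example.

**Corollary 1.** *There are fixed rational 66 × 66 matrices P and B, with P invertible, for which no algorithm decides, given a rational c > 0, whether K\* is a strong local minimum for Problem II. The same holds for Problem I.*

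## 6. TWO DECIDABLE CASES

The examples use several constraints. Their optimal instances also lie on the boundary of 𝒞, since the pentagon has zero cost. We show that, for problems of this type, neither feature can be avoided.

**One constraint.** Suppose that in Problem I only x₁ is constrained, and that the integrand is x₁(c₁ + B₁u). Here B₁ and P₁ denote the first rows of B and P. Then K* is optimal exactly when

$$c_1\ge c^*:=\max\{-B_1u:\ u\in U,\ P_1u=0\}. \tag{6.1}$$

Indeed, linear programming duality gives a number κ such that −B₁u ≤ c* + κP₁u on U. The integrand is then at least (c₁−c*)x₁ − κx₁x₁′, which proves sufficiency.

For necessity, go to x₁ = 1 and use a maximizing control for a time τ. Then descend to x₁ = 0 and return to the origin within that hyperplane. The cost is (c₁−c*)τ + O(1), which is negative for large τ if c₁ < c*. The best constant is thus a rational number given by a linear program.

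**Remark 2.** If in Sec. 5 we omit ρ, leave z unconstrained, and use the integrand f₁, we again have a problem whose cost involves only the constrained coordinates. For Rote's matrices it has k + 2m + d + 2 = 25 constraints, and optimality is still undecidable. We do not know the least number of constraints for which this can happen.

**Data off the boundary of 𝒞.** There is an algorithm that decides whether c ∈ 𝒞 for all rational P, B and c > 0 such that c ∉ ∂𝒞. It runs two searches in parallel.

The first looks for a rational polygonal loop with J < 0. By Sec. 2, it succeeds exactly when c ∉ 𝒞.

The second looks for a rational polynomial F such that E(x) = |x|²F(x/|x|) satisfies

$$cx+x^{\mathsf T}Bu+E_x(x)Pu\ge0\qquad(x\ge0,\ x\ne0,\ u\in U). \tag{6.2}$$

Each candidate can be checked by Tarski's procedure [8]. Since E extends to a C¹ function on the orthant, success implies c ∈ 𝒞. It remains to show that this search succeeds when c̄ = c − δ**1** belongs to 𝒞 for some δ > 0.

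Let E₀(x) be the infimum of the cost, formed with c̄, over all curves in the orthant from x to 0 with controls in U. The line segment from x to x̄ can be traversed at a cost of absolute value at most C|x−x̄| max(|x|,|x̄|). Together with c̄ ∈ 𝒞, this shows that E₀ is finite and locally Lipschitz, with gradient O(|x|). It is homogeneous of degree 2. Comparison with curves that begin with a short straight piece shows that E₀ satisfies (6.2), with c̄ in place of c, at each interior point of differentiability.

Let E₁(x) be the average of E₀(Rx) with respect to a smooth probability density, compactly supported among the matrices R with positive entries that are close to the identity. Then E₁ is homogeneous of degree 2. If the support is close enough to the identity, E₁ satisfies (6.2) with δ|x|/2 on the right.

The function E₁ is smooth near the simplex x ≥ 0, |x| = 1. Indeed, where xⱼ ≠ 0 we may use Rx in place of the j-th column of R as a variable of integration, and x then appears only in smooth factors. Any rational polynomial F that is sufficiently close to E₁ in the C¹ norm on the simplex therefore gives (6.2).

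## 7. CONCLUSION

It remains to show that Theorem 2 produces every enumerable system of lower bounds. We use the theorem of Davis, Putnam, Robinson and Matiyasevich [17]. For every recursively enumerable S ⊂ ℕ^{d+1}, there is a polynomial Π(n₁,…,n_k) with integer coefficients such that S is the projection of

$$\{n\in\mathbb N^k:\ \Pi(n)=0\}$$

on the first d+1 coordinates. By applying this theorem to a universal recursively enumerable set and fixing the index, we may take k, and a bound δ for the degree of Π, to depend only on d.

Let a(n) be the column consisting of all monomials in n of degree at most 2δ, together with

$$2^{-|n|},\quad 2^{-|n|}n_1,\quad\dots,\quad 2^{-|n|}n_{d+1}.$$

By the binomial theorem, a(n+eᵢ) = Aᵢa(n) for nonnegative rational matrices Aᵢ. If π = a(0), the vectors Aπ with A ∈ ℳ are exactly the vectors a(n) with n ∈ ℕ^k. We can choose g and L ≥ 0 so that

$$(g+\eta L)\,a(n)=\Pi(n)^2+2^{-|n|}\big(n_1\eta_1+\dots+n_d\eta_d-n_{d+1}\big).$$

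If Π(n) ≠ 0, the right side is at least 1 − |n|2^{−|n|} > 0. Hence (4.1) is equivalent to (2.3). Combining this with Sec. 2 and Theorems 1 and 2, we reach the principal result.

**Theorem 3.** *For every d ≥ 1 there is an integer q(d) such that the following properties of a set D ⊂ [0,1]^d are equivalent.*

*(a) D is given by an enumerable system of lower bounds.*

*(b) D is the section (2.2) of 𝒞(P,B) for some rational matrices P and B, with P invertible.*

*(c) The same is true with matrices of order q(d).*

*For such matrices, let c = (η,1,…,1) with η ∈ (0,1]^d. Then in Problem II the segment K\* is normal, satisfies the necessary conditions of [1] and the strengthened Clebsch condition, and has dν/dt = c > 0. If η ∈ D, it is the unique global minimizer. If η ∉ D, none of its subarcs is a strong local minimum.*

We draw two consequences. First take d = 1. Let ω ∈ (0,1) be the limit of a computable increasing sequence of nonnegative rationals. Then [ω,1] is given by an enumerable system of lower bounds. As Specker observed [18], such a limit need not be computable. An example is the sum of 4^{−j} over a recursively enumerable, nonrecursive set of positive integers j.

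For the corresponding Problem I, let ω_N be the least η ∈ [0,1] for which J ≥ 0 on all polygonal loops with at most N sides. Then ω_N ≤ ω. By Tarski's procedure, ω_N is an algebraic number computable from N.

Suppose that for all large j some polygon with at most N(j) sides has J < 0 at η = ω − 1/j, where N(j) is computable. Then ω − 1/j < ω_{N(j)} ≤ ω, and so ω is computable. This proves the following.

**Corollary 2.** *For every ω as above there is a family of Problems I and II, with q(1) constraints and c = (η,1,…,1), 0 < η ≤ 1, in which K\* is optimal exactly when*

$$\frac{d\nu_1}{dt}\ge\omega .$$

*The number ω may be noncomputable. In that case, the number of sides that a polygonal curve needs in order to improve on K\* in Problem I at η = ω − 1/j has no computable bound in j.*

Second, we consider tests expressed by formulas with arbitrary real constants. Call a set *tame* if it is definable in an o-minimal expansion of the real field. This includes semialgebraic sets, globally subanalytic sets, and sets defined from these with the exponential function. In such a structure, closures, interiors and sections of definable sets are definable, and boundaries are nowhere dense. Every definable subset of the line is a finite union of points and intervals [19].

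Take d = 2, and let D be given by

$$2j\,\eta_1+j^2\eta_2\ge2j-1\qquad(j=1,2,\dots).$$

With t = 1 − η₁, these inequalities read η₂ ≥ t² − (t − 1/j)². For 0 < t < 1, the point (1−t, t²) therefore lies on the boundary of D exactly when t is one of 1/2, 1/3, …. Hence D is not tame, and neither is the set 𝒞 supplied by Theorem 3.

Let 𝒯 be a tame set of positive vectors. Suppose that neither 𝒯∖𝒞 nor 𝒞∖𝒯 has an interior point. Then the interior of 𝒯 lies in 𝒞, and the interior of 𝒞 lies in the closure of 𝒯. Since ∂𝒯 is nowhere dense, 𝒞 is the closure of the interior of 𝒯. This would make 𝒞 tame, a contradiction.

**Corollary 3.** *There are rational matrices P and B of order q(2), with P invertible, for which every tame test on c = dν/dt gives the wrong answer on a nonempty open set of positive vectors c. In particular, every tame necessary condition for optimality is satisfied on a nonempty open set of c > 0 for which no subarc of K\* is a strong local minimum of Problem I or II.*

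## REFERENCES

1. L. D. Berkovitz, *On Control Problems with Bounded State Variables*, RAND Memorandum RM-3207-PR, 1962.
2. R. V. Gamkrelidze, "Optimal control processes for bounded phase coordinates," *Izv. Akad. Nauk SSSR Ser. Mat.* 24 (1960), 315–356.
3. A. Ya. Dubovitskii and A. A. Milyutin, "Extremum problems in the presence of restrictions," *USSR Comput. Math. Math. Phys.* 5, no. 3 (1965), 1–80.
4. A. Dmitruk and I. Samylovskiy, "On the relation between two approaches to necessary optimality conditions in problems with state constraints," arXiv:1705.03930.
5. J. F. Bonnans and A. Hermant, "Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints," *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26 (2009), 561–598.
6. M. S. Aronna, J. F. Bonnans and B. S. Goh, "Second order analysis of control-affine problems with scalar state constraint," arXiv:1411.1719.
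7. F. C. Chittaro and L. Poggiolini, "On the strong local optimality for state-constrained control-affine problems," *Nonlinear Differential Equations Appl.* (2023), doi:10.1007/s00030-023-00870-y.
8. A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
9. V. I. Arnold, "Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations," *Funct. Anal. Appl.* 4 (1970), 173–180.
10. E. Asarin, O. Maler and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoret. Comput. Sci.* 138 (1995), 35–65.
11. S. N. Krishna, A. Kumar, F. Somenzi, B. Touri and A. Trivedi, "The reach-avoid problem for constant-rate multi-mode systems," *Proc. ATVA*, 2017.
12. A. V. Dmitruk, "Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control," I and II, *Math. USSR-Izv.* 28 (1987) and 31 (1988).
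13. V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems Control Lett.* 41 (2000), 135–140.
14. P. Bouyer, S. Jaziri and N. Markey, "On the value problem in weighted timed games," *Proc. CONCUR*, 2015.
15. P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov, "Matrix equations and Hilbert's tenth problem," *Internat. J. Algebra Comput.* 18 (2008), 1231–1241.
16. G. Rote, "Probabilistic finite automaton emptiness is undecidable for a fixed automaton," arXiv:2412.05198.
17. Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
18. E. Specker, "Nicht konstruktiv beweisbare Sätze der Analysis," *J. Symbolic Logic* 14 (1949), 145–158.
19. L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.* 84 (1996), 497–540.
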